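# A short proof of the global convergence of the MZ conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The MZ algorithm of Maiza, Ziadi, Saleh and Almaymuni is a conjugate gradient method with Powell's restart test and a weighted strong Wolfe line search. We give a short, self-contained proof of its global convergence: if the objective is continuously differentiable and the initial level set is bounded, every infinite run satisfies $\liminf\|g_k\|=0$. The argument uses no sufficient descent estimate, Zoutendijk condition or bound on the search directions. It needs neither the Lipschitz hypothesis of the original theorem nor the positive lower bound on the steplengths that the original proof takes for granted.

**Keywords:** conjugate gradient methods; Powell restart; inexact line search; global convergence

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. Conjugate gradient (CG) methods approach the problem

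$$\min_{x\in\mathbb R^n} f(x) \tag{P}$$

through the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.1}$$

where $g_k=g(x_k)$. The steplength $\alpha_k>0$ usually satisfies conditions of Wolfe type [1], and the parameter $\beta_k$ specifies the method. Powell [2] proposed restarting the iteration when consecutive gradients are far from orthogonal. Throughout, $y_k=g_{k+1}-g_k$ and $\|\cdot\|$ is the Euclidean norm.

Most convergence proofs start from the Zoutendijk condition

$$\sum_{k\ge0}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty. \tag{1.2}$$

Gilbert and Nocedal [3] combined it with sufficient descent and their Property (∗) to treat methods with $\beta_k\ge0$. They showed that, if convergence fails, the directions turn slowly and many steps are long. Summing over blocks of iterations then contradicts the boundedness of the level set. Dai et al. [4] showed that sufficient descent can be dispensed with in such analyses, and Dai and Yuan [5] proved the convergence of a modified Beale–Powell restart algorithm. Shorter proofs are available for methods designed to enforce $\|d_k\|\le C\|g_k\|$, whether by truncating $\beta_k$ [6] or by an additional restart test [7].

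The MZ algorithm of Maiza et al. [8] has no such safeguard. Moreover, its line search carries the weight $\|g_k\|^2/\|d_k\|^2$, so the usual derivation gives (1.2) only with this weight inserted in the sum. The main result of that paper, [8, Theorem 3.2], states that $\liminf\|g_k\|=0$ when the level set is bounded and $g$ is Lipschitz continuous near it. The proof passes through two inductions, a two-sided estimate of $g_k^Td_k$, condition (1.2) and a bound on $\|d_k\|$. The last two stages treat $m=\min\{\alpha_k:k\in\mathbb N\}$ as a positive number. This is not established there: the lower bound on $\alpha_k$ in [8, Lemma 3.2] is of order $\|g_k\|^2/\|d_k\|^2$, which is not shown to stay away from zero. We know of no other proof of the theorem.

This note proves the theorem directly, without the Lipschitz hypothesis and without any of these five stages. The geometric idea and the estimate (3.4) below are those of Gilbert and Nocedal [3, Section 4]. The closest earlier analysis of Powell's test is [5], to which, as far as we recall, its use for keeping steps long goes back. Replacing Lipschitz continuity by uniform continuity is also standard; see [1, 6]. The simplification comes from two points. A single inequality, (3.5), does the work of the descent estimates and of (1.2). The growth of the scalar $x_k^Td_k/\|d_k\|$ then replaces the block argument.

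Section 2 recalls the algorithm and its descent property. Section 3 shows that it is well defined and proves convergence, and Section 4 concludes. Theorems 2.1 and 3.1 are included only to confirm that the algorithm cannot break down. The proof of the main result, Theorem 3.2, does not use their estimates.

## 2. The MZ conjugate gradient algorithm

### 2.1. The conjugate gradient formula and the algorithm

Fix $\mu>1$ and $0<\delta<\sigma\le\frac{\mu-1}{\mu^2(\mu^2+1.2)}$, so that $\sigma<\sigma\mu^2<1$. The parameter introduced in [8] is

$$\beta_k^{MZ}=\frac{\|g_{k+1}\|^2}{\|d_k\|^2}+\frac{g_{k+1}^Ty_k}{\|g_k\|^2}. \tag{2.1}$$

With $t_k=\|g_k\|/\|d_k\|$, the line search conditions are

$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta\alpha_kt_k^2\,g_k^Td_k, \tag{2.2}$$

$$|g(x_k+\alpha_kd_k)^Td_k|\le-\sigma t_k^2\,g_k^Td_k. \tag{2.3}$$

**Algorithm 1: The MZ algorithm [8]**

- **Step 0.** Take $x_0\in\mathbb R^n$ and a tolerance $\epsilon\ge0$. Let $d_0=-g_0$ and $k=0$.
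- **Step 1.** Stop if $\|g_k\|\le\epsilon$. Otherwise take any $\alpha_k>0$ satisfying (2.2) and (2.3), and let $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 2.** If $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$, let $\beta_k=0$ (a *restart*). Otherwise let $\beta_k=\beta_k^{MZ}$.
- **Step 3.** Let $d_{k+1}=-g_{k+1}+\beta_kd_k$, increase $k$ by one and go to Step 1.

Whenever Step 2 does not restart,

$$0.8\|g_{k+1}\|^2<g_{k+1}^Ty_k<1.2\|g_{k+1}\|^2. \tag{2.4}$$

In particular, $\beta_k\ge0$ for every $k$.

### 2.2. The sufficient descent property

The next statement merges the two inductions of [8, Theorems 2.1 and 2.2].

**Theorem 2.1.** *At every iterate of the MZ algorithm with $g_k\ne0$, we have $g_k^Td_k\le-\|g_k\|^2/\mu$. Consequently $d_k\neq0$ and $t_k\le\mu$.*

*Proof.* The second assertion follows from the first by the Cauchy–Schwarz inequality. The first is clear for $k=0$ and after a restart. Suppose that it holds at $k$ and that Step 2 does not restart. By (2.1) and (2.4), $0\le\beta_k\le(t_k^2+1.2)\|g_{k+1}\|^2/\|g_k\|^2$. By (2.3), $|g_{k+1}^Td_k|\le\sigma t_k\|g_k\|^2$. Since $t_k\le\mu$,

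$$g_{k+1}^Td_{k+1}\le\bigl(-1+\sigma\mu(\mu^2+1.2)\bigr)\|g_{k+1}\|^2\le-\|g_{k+1}\|^2/\mu.\qquad\square$$

## 3. The convergence analysis

We first check that Step 1 can be carried out, using the auxiliary function of [8, Theorem 3.1].

**Theorem 3.1.** *Let $f$ be continuously differentiable and bounded below. At every iterate of the MZ algorithm with $g_k\ne0$, some $\alpha_k>0$ satisfies (2.2) and (2.3).*

*Proof.* Let $h(\alpha)=f(x_k+\alpha d_k)-f(x_k)-\delta\alpha t_k^2g_k^Td_k$. By Theorem 2.1, $g_k^Td_k<0$ and $\delta t_k^2<1$. Thus $h(0)=0$, $h'(0)<0$, and $h(\alpha)\to\infty$ as $\alpha\to\infty$. So $h$ attains its minimum over $[0,\infty)$ at some $\alpha_k>0$. Then $h(\alpha_k)<0$ gives (2.2), and $h'(\alpha_k)=0$ gives (2.3) because $\delta<\sigma$. $\square$

Convergence requires only the following assumption, which also implies that $f$ is bounded below.

**Assumption 3.1.** *The function $f$ is continuously differentiable, and $\Omega=\{x\in\mathbb R^n:f(x)\le f(x_0)\}$ is bounded.*

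**Theorem 3.2.** *Under Assumption 3.1, every infinite run of the MZ algorithm satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Put $u_k=d_k/\|d_k\|$, $\ell_k=\alpha_k\|d_k\|$ and $e_k=-t_k^2\,g_k^Tu_k$. Then $x_{k+1}=x_k+\ell_ku_k$, and (2.2) and (2.3) read

$$\delta\ell_ke_k\le f(x_k)-f(x_{k+1}),\qquad |g_{k+1}^Tu_k|\le\sigma e_k. \tag{3.1}$$

Hence $e_k\ge0$, the values $f(x_k)$ are nonincreasing, and the iterates stay in the compact set $\Omega$. So $f(x_k)$ converges and $\ell_ke_k\to0$.

Suppose that the theorem fails. No $g_k$ vanishes in an infinite run, so there is $r>0$ with $\|g_k\|\ge r$ for all $k$.

*The steps stay long.* Let $c=\min\{0.8,\,1-\sigma\}$. Since $g$ is uniformly continuous on $\Omega$, there is $\eta>0$ such that $\|y_k\|\ge cr$ implies $\ell_k\ge\eta$. If $d_k=-g_k$, then $e_k=\|g_k\|$ and, by (3.1),

$$\|y_k\|\ge y_k^Tu_k\ge(1-\sigma)\|g_k\|\ge cr,$$

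so $\ell_ke_k\ge\eta r$. There are therefore only finitely many restarts. For all large $k$, (2.4) now gives $\|y_k\|\ge0.8\|g_{k+1}\|\ge cr$. Thus

$$\ell_k\ge\eta\ \text{ for all large }k,\qquad\text{and so}\qquad e_k\to0. \tag{3.2}$$

*The directions turn slowly.* By (1.1),

$$\frac{g_{k+1}}{\|d_{k+1}\|}=\lambda_ku_k-u_{k+1},\qquad\text{where }\lambda_k=\frac{\beta_k\|d_k\|}{\|d_{k+1}\|}\ge0. \tag{3.3}$$

The left side has norm $t_{k+1}$, and $u_k,u_{k+1}$ are unit vectors. The triangle inequality gives, in turn,

$$|\lambda_k-1|\le t_{k+1},\qquad\|u_{k+1}-u_k\|\le2t_{k+1}. \tag{3.4}$$

Take the inner product of (3.3) with $g_{k+1}/t_{k+1}$. By (3.1) and (3.4),

$$r\le\|g_{k+1}\|=\frac{\lambda_k\,g_{k+1}^Tu_k}{t_{k+1}}+\frac{e_{k+1}}{t_{k+1}^3}\le\Bigl(1+\frac1{t_{k+1}}\Bigr)\sigma e_k+\frac{e_{k+1}}{t_{k+1}^3}. \tag{3.5}$$

By (3.2), the right side would tend to zero along any subsequence on which $t_{k+1}$ stayed bounded away from zero. Hence $t_k\to0$, and (3.4) gives $u_{k+1}-u_k\to0$.

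*The iterates escape.* Since $\{x_k\}$ is bounded, for all large $k$ we have

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=\ell_k+x_{k+1}^T(u_{k+1}-u_k)\ge\eta/2.$$

So $\|x_k\|\ge x_k^Tu_k\to\infty$, a contradiction. $\square$

**Remark 3.1.** The proof uses nothing about $\beta_k^{MZ}$ except its sign, and nothing about the line search constants except $\delta>0$ and $0<\sigma<1$. Under Assumption 3.1, the conclusion therefore holds for all such constants and for any nonnegative parameter in place of $\beta_k^{MZ}$, provided that the restart test is kept and the iteration produces an infinite run with nonzero directions.

## 4. Conclusions

For a continuously differentiable objective with a bounded initial level set, the MZ algorithm is well defined and converges globally. With $\epsilon=0$, it either stops at a stationary point or satisfies $\liminf\|g_k\|=0$. With $\epsilon>0$, it stops after finitely many iterations. This contains [8, Theorem 3.2] for the whole range of parameters and for every choice of steplengths allowed by the line search.

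## References

1. P. Wolfe, Convergence conditions for ascent methods, *SIAM Rev.*, **11** (1969), 226–235.
2. M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.*, **12** (1977), 241–254.
3. J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21–42.
4. Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin, Y. Yuan, Convergence properties of nonlinear conjugate gradient methods, *SIAM J. Optim.*, **10** (1999), 345–358.
5. Y. H. Dai, Y. Yuan, Convergence properties of Beale–Powell restart algorithm, *Sci. China Ser. A*, **41** (1998), 1142–1150.
6. B. Li, T. Ni, Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, preprint, 2022, arXiv:2204.07930.
7. H. Mohammad, M. S. Muhammad, K. Mohammed, H. Choi, A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration, preprint, 2026, arXiv:2612.02940.
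8. A. Maiza, R. Ziadi, M. A. Saleh, A. Z. Almaymuni, An improved conjugate gradient algorithm by adapting a new line search technique, *Electron. Res. Arch.*, **33** (2025), 2148–2171. https://doi.org/10.3934/era.2025094
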